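\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\xout}{\xx^{\rm out}}
\newcommand{\tmax}{\tau_{\max}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Delayed-Centers Framework: Optimal Rates for SGD\\ with Delayed Gradients}
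\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic minimization of a sum of smooth functions whose gradients arrive late, each with its own delay. Suppose that the $k$-th function is convex, $L_k$-smooth and delayed by $\tau_k$ steps. We give a single-loop method whose error after $N$ updates is at most $2R^2\sum_k L_k\tau_k^2/N^2+2\sigma R/\sqrt N$, where $R$ is the initial distance to a minimizer and $\sigma^2$ the noise variance. Constraints are allowed. The optimization term thus depends on a root mean square of the delays, whereas mini-batching pays for the largest one. A lower bound for all randomized methods matches the resulting complexity up to a universal constant, for every profile of delays.

For a common delay, quasi-convexity suffices. This improves the optimization term $L\tau R^2/T$ in the theorem of Stich and Karimireddy to $L\tau^2R^2/T^2$ under their assumptions. The analysis extends to gradients that arrive in arbitrary order and to workers that compute slowly.
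\end{abstract}

\section{Introduction}
We study the problem
\begin{align*}
 F^\star:=\min_{\xx\in\R^d}F(\xx)\,,\qquad F:=f+\psi\,,\qquad f:=\sum_{k=1}^K f_k\,,
\end{align*}
where $f_k$ is $L_k$-smooth and $\psi$ is a proper closed convex function, for instance the indicator of a constraint set. Worker $k$ supplies stochastic gradients of $f_k$, and each of them reaches the optimizer $\tau_k$ steps after it was requested. The basic method in this situation is delayed stochastic gradient descent,
\begin{align}
 \xx_t=\xx_{t-1}-\gamma\sum_{k=1}^K\bigl(\nabla f_k(\xx_{t-\tau_k})+\bxi_t^k\bigr)\,, \tag{D-SGD}\label{eq:dsgd}
\end{align}
with zero-mean noise $\bxi_t^k$ and $\xx_t=\xx_0$ for $t\le0$. Let $L:=\sum_kL_k$, let $\sigma^2$ bound the total noise variance, and let $R$ bound the distance from $\xx_0$ to a minimizer.

\citet{SK19} analyze~\eqref{eq:dSGD} for $K=1$ and $\psi=0$. On $\mu$-quasi-convex functions, they show that accuracy $\epsilon$ is reached after
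\begin{align}
 \tilde\cO\Bigl(\frac{\tau L}{\mu}\log\frac1\epsilon+\frac{\sigma^2}{\mu\epsilon}\Bigr)\quad(\mu>0)\,,\qquad
 \cO\Bigl(\frac{\tau LR^2}{\epsilon}+\frac{\sigma^2R^2}{\epsilon^2}\Bigr)\quad(\mu=0) \label{eq:old}
\end{align}
steps. They leave acceleration, its optimality, and constraints to future work.

For convex functions, acceleration can be obtained by collecting a mini-batch at a fixed point and waiting until it has arrived \citep{WWSMS18,TR23,AGK24}. This is optimal for a common delay. When the delays differ, however, every update waits for the slowest worker, and the optimization term becomes $\tmax\sqrt{LR^2/\epsilon}$ with $\tmax:=\max_k\tau_k$. Slow workers cannot be ignored, since they hold part of the objective. We show that the optimal complexity is
\begin{align}
 \Theta\Biggl(\tmax+\sqrt{\frac{\Lambda_2R^2}{\epsilon}}+\frac{\sigma^2R^2}{\epsilon^2}\Biggr)\,,\qquad\text{where}\quad \Lambda_j:=\sum_{k=1}^KL_k\tau_k^j\,. \label{eq:new}
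\end{align}
The largest delay is paid only once. After that, each delay counts in proportion to the curvature it affects.

\subsection{Main Contributions and Structure}
\begin{itemize}
\item In Section~\ref{sec:delay} we prove the upper bound in~\eqref{eq:new} and its strongly convex counterpart. For $K=1$ we need only quasi-convexity. The first terms in~\eqref{eq:old} then become $\tau\sqrt{L/\mu}\log(\mu R^2/\epsilon)$ and $\tau\sqrt{LR^2/\epsilon}$, also under constraints and without hidden logarithms. For non-convex functions we show that~\eqref{eq:dSGD} itself depends on $\Lambda_1$ instead of $L\tmax$.
\item In Section~\ref{sec:lower} we prove the lower bound in~\eqref{eq:new} for all randomized methods. We also determine the optimal linear rate for every delay profile, up to a constant factor in the exponent.
\item In Section~\ref{sec:other} we treat arbitrary arrival orders and slow workers. As a by-product, $N_k$ exact gradients of each convex $f_k$ suffice for error $32R^2\sum_kL_k/N_k^2$, whatever the number of components.
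\end{itemize}
Section~\ref{sec:setting} states the assumptions. Section~\ref{sec:framework} contains the method and the lemmas on which the accelerated bounds rest.

\subsection{Related Work}
\paragraph{Asynchronous and delayed SGD.}
\citet{ASS20} obtained rates of the form~\eqref{eq:old} for quadratics, together with a lower bound for a common delay. With delay-adaptive stepsizes, the largest delay can be replaced by the number of machines \citep{MBEW22,KSJ22}. \citet{AGK24} replace it by a quantile of the delays and obtain accelerated rates by mini-batching and discarding stale gradients. In these bounds all machines sample the same function. Acceleration by momentum under delay is studied by \citet{GRAB26}, who reach the convex case through an outer proximal loop, and by \citet{KAK26}, who treat stochastic gradients delayed by one step.

\paragraph{Workers with different functions.}
\citet{TR23} give optimal time complexities for non-convex problems with heterogeneous workers. Their optimization term contains the slowest worker's time, which is unavoidable when only the smoothness of the sum is controlled. Gradient sliding evaluates components at different frequencies, in a model without latency. It is optimal for two smooth components \citep{LO22}, while the nested scheme of \citet{BK25} loses a factor exponential in the number of components. \citet{ZJ25} obtain bounds in terms of an average update period for non-smooth distributed problems. We are not aware of an earlier upper or lower bound of the form~\eqref{eq:new}.

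\paragraph{Quasi-convex functions.}
Without constraints, acceleration is possible with a line search \citep{HSS20} or with random momentum \citep{WW23}; see \citet{FXW23} for stochastic methods. Such methods can be mini-batched, so for $K=1$ our contribution lies in allowing constraints and in not waiting for the delay. Under constraints, \citet{MR25} obtains acceleration up to logarithmic factors with an exact first-order oracle.

\paragraph{Proof techniques.}
We start from the accelerated scheme of \citet{Lan12} and interleave $\tau_k$ copies of its averaging sequence for worker $k$. Interleaving is a classical remedy for delays \citep{WO02}. Here all copies of all workers share one proximal sequence, whose steps have one center per delay. Stale centers appear in \citet{MIMA18}, and centers on several time scales in \citet{ZJ25}. Our random coefficient for quasi-convex functions is a discrete form of continuized acceleration \citep{Even21,WW23}. We account for $\psi$ as in \citet{FR15} and restart as in \citet{GL13}. The lower bound equips the chain of \citet{Nes04} with links of different lengths, and hides it by the technique of \citet{WS16}.

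\section{Formal Setting}\label{sec:setting}
At each time $s=0,1,\dots$ the method may send one query point in $\dom\psi$ to each worker. The answer of worker $k$ becomes available at time $s+\tau_k$, and may be used for the queries of that time. Here $\tau_k\ge1$ is an integer, and $\tau_k=1$ is the sequential case. (The delay of \citet{SK19} is our $\tau$ minus one.) Since early answers can be held back, it suffices that $\tau_k$ is an upper bound. The function $\psi$ is known, and we can evaluate its proximal operator.

\begin{assumption}[$\mu$-quasi-convexity]\label{ass:qc}
There are a minimizer $\xx^\star$ of $F$ and a constant $0\le\mu\le L$ such that
\begin{align*}
 f(\xx)-f(\xx^\star)+\frac\mu2\norm{\xx-\xx^\star}^2\le\lin{\nabla f(\xx),\xx-\xx^\star}\,,\qquad\forall\xx\in\dom\psi\,.
\end{align*}
\end{assumption}

\begin{assumption}[smoothness]\label{ass:smooth}
Each $f_k\colon\R^d\to\R$ has an $L_k$-Lipschitz gradient, with $L_k>0$.
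\end{assumption}

\begin{assumption}[bounded noise]\label{ass:noise}
Worker $k$ answers a query $\yy$ with $\nabla f_k(\yy)+\bxi$, using fresh independent randomness, where
\begin{align*}
 \E[\bxi\mid\yy]=\mathbf 0\,,\qquad \E\bigl[\norm{\bxi}^2\mid\yy\bigr]\le M\norm{\nabla f(\yy)}^2+\sigma_k^2\,.
\end{align*}
We write $\sigma^2:=\sum_k\sigma_k^2$, and we allow $M>0$ only if $K=1$ and $\psi=0$.
\end{assumption}

The starting point $\xx_0\in\dom\psi$ may be random, and $R>0$ satisfies $\E\norm{\xx_0-\xx^\star}^2\le R^2$. A method \emph{reaches accuracy $\epsilon$ in time $T$} if its output at time $T$ satisfies $\E F(\xout)-F^\star\le\epsilon$.

\subsection{Key Settings Covered}
The accelerated rates hold in two settings.

\paragraph{(Q) Quasi-convex functions with a common delay.}
Here $K=1$ and Assumption~\ref{ass:qc} holds, and we often drop the index $k$. For $\psi=0$ these are the assumptions of \citet{SK19}, including their noise model. The function $f$ need not be convex.

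\paragraph{(C) Convex functions with individual delays.}
Here $K$ is arbitrary, every $f_k$ is convex, and Assumption~\ref{ass:qc} holds. (For $\mu=0$ the last condition only asks for a minimizer.) No similarity between the $f_k$ is required. For an average of $K$ functions that are $L$-smooth and observed with variance $\bar\sigma^2$, we have $\Lambda_2=L\cdot\frac1K\sum_k\tau_k^2$ and $\sigma^2=\bar\sigma^2/K$.

\section{Delayed-Centers Framework}\label{sec:framework}
Throughout this section Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold, and we are in setting (Q) or (C).

\subsection{Query and Center Sequences}
The method performs updates $t\in[N]:=\{1,\dots,N\}$. Each update uses one answer from every worker, and a schedule records when the corresponding query was formed.

\begin{definition}[schedule]
A schedule with delay $\tau$ is a deterministic injective map $\pi\colon[N]\to\mathbb Z$ with $1-\tau\le\pi(t)<t$ for all $t$.
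\end{definition}

The main example is $\pi(t)=t-\tau$. Linking $t$ to $\pi(t)$ splits $[N]$ into at most $\tau$ disjoint chains. Worker $k$ has a schedule $\pi_k$ with delay $\tau_k$, and $\cT_k:=[N]\setminus\pi_k([N])$ denotes the set of ends of its chains. We also put $\pi_0(t):=t-1$ and $\tau_0:=1$.

Fix weights $a_t>0$ and coefficients $\beta_t^k\ge0$, $0\le k\le K$, with $\sum_k\beta_t^k>0$. For $t\le0$ let $\zz_t=\xx_t^k=\xx_0$ and $A_t^k=0$. For $t\ge1$ let
\begin{align*}
 A_t^k:=A_{\pi_k(t)}^k+a_t\,,\qquad \theta_t^k:=\frac{a_t}{A_t^k}\,,\qquad W:=\sum_{t=1}^Na_t=\sum_{t\in\cT_k}A_t^k\,.
\end{align*}
SGD with \emph{delayed centers} is the iteration
\begin{align}
\begin{split}
 \yy_t^k&=s_t^k\,\xx^k_{\pi_k(t)}+(1-s_t^k)\,\zz_{\pi_k(t)}\,,\qquad\quad \bg_t=\sum_{k=1}^K\bigl(\nabla f_k(\yy_t^k)+\bxi_t^k\bigr)\,,\\
 \zz_t&=\argmin_{\zz}\Bigl\{a_t\lin{\bg_t,\zz}+a_t\psi(\zz)+\sum_{k=0}^K\frac{\beta_t^k}{2}\norm{\zz-\zz_{\pi_k(t)}}^2\Bigr\}\,,\\
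 \xx_t^k&=\yy_t^k+\theta_t^k\bigl(\zz_t-\zz_{\pi_k(t)}\bigr)\,.
\end{split}\tag{DC-SGD}\label{eq:dc}
\end{align}
The query $\yy_t^k$ can be sent directly after update $\pi_k(t)$, and $\zz_t$ costs one proximal step. The center $\zz_{\pi_k(t)}$ will pay for the staleness of worker $k$, and the center $\zz_{t-1}$ for the noise. The coefficients $s_t^k$ and the output depend on the setting.
\begin{itemize}
\item In (C), take $s_t^k=1-\theta_t^k$ and $\xout=\frac1W\sum_ta_t\zz_t$. With $p=\pi_k(t)$ we then have
\begin{align}
 A_t^k\yy_t^k=A_p^k\xx_p^k+a_t\zz_p\,,\qquad A_t^k\xx_t^k=A_p^k\xx_p^k+a_t\zz_t\,,\qquad \sum_{t\in\cT_k}A_t^k\xx_t^k=W\xout\,. \label{eq:avg}
\end{align}
\item In (Q), take $s_t=0$ if $\pi(t)\le0$, and otherwise $s_t=U_t^{a_t/A_{\pi(t)}}$ with independent $U_t$ uniform on $[0,1]$. Then $\E s_t=1-\theta_t$. The output is $\xx_t$, where $t\in\cT_1$ is drawn independently with probability $A_t/W$. We require that
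\begin{align}
 \theta_t\le\theta_{\pi(t)}\qquad\text{whenever }\pi(t)\ge1\,. \label{eq:mono}
\end{align}
\end{itemize}
We abbreviate $\bxi_t:=\sum_k\bxi_t^k$, $D_t^k:=\norm{\zz_t-\zz_{\pi_k(t)}}^2$, $\lambda_t^k:=L_ka_t^2/A_t^k$ and $\lambda_t^0:=0$.

All iterates have finite second moments, because gradients and proximal maps are Lipschitz. The values $\psi(\zz_t)$ are integrable, since $\psi$ has an affine minorant and~\eqref{eq:prox} below bounds them from above.

\begin{lemma}\label{lem:psi}
All points $\yy_t^k$ and $\xx_t^k$ lie in $\dom\psi$, and $W\E\psi(\xout)\le\sum_{t=1}^Na_t\E\psi(\zz_t)$.
\end{lemma}
\begin{proof}
In (C) this follows from~\eqref{eq:avg} and Jensen's inequality.

In (Q) we claim that $\xx_t$ is a convex combination of $\zz_1,\dots,\zz_t$ with weight $\theta_t$ on $\zz_t$. Let $p=\pi(t)$. If $p\le0$, then $\yy_t=\xx_0$, $\theta_t=1$ and $\xx_t=\zz_t$. Otherwise, by induction, $\yy_t$ is a convex combination in which $\zz_p$ has weight $s_t\theta_p+1-s_t\ge\theta_p\ge\theta_t$. Passing to $\xx_t$ moves weight $\theta_t$ from $\zz_p$ to $\zz_t$. This proves the claim, and with it feasibility.

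Let $\Psi_t\ge\psi(\xx_t)$ be the same combination of the values $\psi(\zz_i)$. For $p\ge1$,
\begin{align*}
 \Psi_t=s_t\Psi_p+(1-s_t-\theta_t)\psi(\zz_p)+\theta_t\psi(\zz_t)\,.
\end{align*}
The variable $s_t$ is independent of $(\Psi_p,\zz_p)$ and has mean $1-\theta_t=A_p/A_t$. Hence $A_t\E\Psi_t=A_p\E\Psi_p+a_t\E\psi(\zz_t)$. For $p\le0$ this holds without the first term on the right. Summing along the chains gives the inequality.
\end{proof}

\subsection{A Descent Lemma for a Single Worker}
Different workers have different chains. The next lemma nevertheless bounds all functions $f_k$ at the same point.

\begin{lemma}\label{lem:worker}
For every $k\in[K]$,
\begin{align}
 W\E\bigl[f_k(\xout)-f_k(\xx^\star)\bigr]\le\sum_{t=1}^N\E\Bigl[a_t\lin{\nabla f_k(\yy_t^k),\zz_t-\xx^\star}+\frac{\lambda_t^k}{2}D_t^k\Bigr]\,. \label{eq:worker}
\end{align}
\end{lemma}
\begin{proof}
Drop the superscript $k$ and let $p=\pi_k(t)$. We first show that
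\begin{align}
 A_p\E f_k(\yy_t)\le A_p\E f_k(\xx_p)+a_t\E\lin{\nabla f_k(\yy_t),\zz_p-\yy_t}\,. \label{eq:couple}
\end{align}
If $p\le0$, all terms vanish. In (C), the inequality follows from convexity and $A_p(\yy_t-\xx_p)=a_t(\zz_p-\yy_t)$. In (Q), condition on $(\xx_p,\zz_p)$ and put $\phi(s):=f(\zz_p+s(\xx_p-\zz_p))$. The variable $s_t$ has density $\rho s^{\rho-1}$ on $[0,1]$, where $\rho=A_p/a_t$. Integration by parts gives
\begin{align*}
 \E\lin{\nabla f(\yy_t),\yy_t-\zz_p}=\int_0^1\rho s^\rho\phi'(s)\,ds=\rho\bigl(\phi(1)-\E\phi(s_t)\bigr)\,,
\end{align*}
which is~\eqref{eq:couple} with equality.

Next, convexity or Assumption~\ref{ass:qc} gives the first of the following inequalities, and smoothness the second:
\begin{align*}
 a_tf_k(\yy_t)&\le a_tf_k(\xx^\star)+a_t\lin{\nabla f_k(\yy_t),\yy_t-\xx^\star}\,,\\
 A_tf_k(\xx_t)&\le A_tf_k(\yy_t)+a_t\lin{\nabla f_k(\yy_t),\zz_t-\zz_p}+\frac{\lambda_t}2D_t\,.
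\end{align*}
We add both to~\eqref{eq:couple} and use $A_t=A_p+a_t$:
\begin{align*}
 \E\bigl[A_tf_k(\xx_t)-A_pf_k(\xx_p)\bigr]-a_tf_k(\xx^\star)\le\E\Bigl[a_t\lin{\nabla f_k(\yy_t),\zz_t-\xx^\star}+\frac{\lambda_t}2D_t\Bigr]\,.
\end{align*}
Summed over $t$, the left side telescopes to $\sum_{t\in\cT_k}A_t\E f_k(\xx_t)-Wf_k(\xx^\star)$. In (Q) the remaining sum equals $W\E f(\xout)$. In (C) it is at least $W\E f_k(\xout)$, by~\eqref{eq:avg} and Jensen's inequality.
\end{proof}

\subsection{A Descent Lemma for the Objective}
The delayed centers produce the negative terms needed to cancel the errors $D_t^k$.

\begin{lemma}\label{lem:main}
Let $\psi$ be $\nu$-strongly convex, $\nu\ge0$, and suppose that
\begin{align}
 \sum_{k=0}^K\ \sum_{i:\,\pi_k(i)=t}\beta_i^k\le\nu a_t+\sum_{k=0}^K\beta_t^k\,,\qquad\forall t\in[N]\,. \label{eq:balance}
\end{align}
Then, with $B:=\sum_{k=0}^K\sum_{i:\,\pi_k(i)\le0}\beta_i^k$,
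\begin{align}
 W\bigl(\E F(\xout)-F^\star\bigr)\le\frac{BR^2}{2}-\sum_{t=1}^N\E\Bigl[a_t\lin{\bxi_t,\zz_t-\xx^\star}+\sum_{k=0}^K\frac{\beta_t^k-\lambda_t^k}{2}D_t^k\Bigr]\,. \label{eq:main}
\end{align}
If $\beta_t^k=\beta^k$ does not depend on $t$, then~\eqref{eq:balance} holds and $B\le\sum_{k=0}^K\tau_k\beta^k$.
\end{lemma}
\begin{proof}
Let $r_t:=\norm{\zz_t-\xx^\star}^2$. The function minimized by $\zz_t$ is strongly convex with modulus $\nu a_t+\sum_k\beta_t^k$. Comparing its values at $\zz_t$ and $\xx^\star$ gives
\begin{align}
 a_t\lin{\bg_t,\zz_t-\xx^\star}+a_t\bigl(\psi(\zz_t)-\psi(\xx^\star)\bigr)\le\sum_{k=0}^K\frac{\beta_t^k}2\bigl(r_{\pi_k(t)}-r_t-D_t^k\bigr)-\frac{\nu a_t}2r_t\,. \label{eq:prox}
\end{align}
We sum over $t$. By~\eqref{eq:balance}, every $r_t$ with $t\ge1$ has a non-positive total coefficient. The terms with non-positive index add up to $Br_0/2$. Now add~\eqref{eq:worker} over $k$, add Lemma~\ref{lem:psi}, and substitute $\sum_k\nabla f_k(\yy_t^k)=\bg_t-\bxi_t$. Together with the summed~\eqref{eq:prox} this gives~\eqref{eq:main}. The last claim holds because $\pi_k$ is injective and takes at most $\tau_k$ non-positive values.
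\end{proof}

The points $\zz_{t-1}$ and $\yy_t^k$ are determined by $\xx_0$, the variables $U_i$, and the answers used before update $t$. Given these, the $\bxi_t^k$ are independent with mean zero. Young's inequality therefore gives, for every $c>0$,
\begin{align}
 -a_t\E\lin{\bxi_t,\zz_t-\xx^\star}=-a_t\E\lin{\bxi_t,\zz_t-\zz_{t-1}}\le\frac{a_t^2}{2c}\sum_{k=1}^K\E\norm{\bxi_t^k}^2+\frac c2\E D_t^0\,. \label{eq:noise}
\end{align}

\subsection{Technical Lemmas for the Complexity Estimates}

\begin{lemma}\label{lem:const}
Let $M=0$ and $V^2\ge\sum_ta_t^2$. For constant coefficients $\beta^0=\sigma V/R$ and $\beta^k\ge\max_t\lambda_t^k$,
\begin{align*}
 W\bigl(\E F(\xout)-F^\star\bigr)\le\frac{R^2}2\sum_{k=1}^K\tau_k\beta^k+\sigma RV\,.
\end{align*}
\end{lemma}
\begin{proof}
For $\sigma=0$ this follows from~\eqref{eq:main}. Otherwise insert~\eqref{eq:noise} with $c=\beta^0$, and note that $\frac{\beta^0R^2}2+\frac{\sigma^2V^2}{2\beta^0}=\sigma RV$.
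\end{proof}

\begin{lemma}\label{lem:weights}
For $\pi_k(t)=t-\tau_k$ and $a_t=t$, we have $\lambda_t^k\le2L_k\tau_k$, and~\eqref{eq:mono} holds.
\end{lemma}
\begin{proof}
We have $A_t^k=\sum_{i\ge0}(t-i\tau_k)_+\ge\int_0^\infty(t-u\tau_k)_+\,du=t^2/(2\tau_k)$. Moreover, $1/\theta_t^k=\sum_{i\ge0}(1-i\tau_k/t)_+$ is non-decreasing in $t$.
\end{proof}

\begin{lemma}\label{lem:restart}
Let $\mu>0$. Suppose that a method reaches every accuracy $\epsilon$, for every $R$, in time $\cO(c_0+c_1R/\sqrt\epsilon+\sigma^2R^2/\epsilon^2)$. With restarts, it reaches accuracy $\epsilon\le\mu R^2/2$ in time
\begin{align*}
 \cO\Bigl(\Bigl(c_0+\frac{c_1}{\sqrt\mu}\Bigr)\log\frac{\mu R^2}\epsilon+\frac{\sigma^2}{\mu\epsilon}\Bigr)\,.
\end{align*}
\end{lemma}
\begin{proof}
For $\xx\in\dom\psi$ let $\xx(s):=\xx^\star+s(\xx-\xx^\star)$ and $\phi(s):=f(\xx(s))-f(\xx^\star)$. Assumption~\ref{ass:qc} at $\xx(s)$ says that $(\phi(s)/s)'\ge\frac\mu2\norm{\xx-\xx^\star}^2$ on $(0,1]$. Integrating over $[s,1]$ and using the convexity of $\psi$, we get
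\begin{align*}
 F(\xx)-F^\star\ge\frac{F(\xx(s))-F^\star}{s}+(1-s)\frac\mu2\norm{\xx-\xx^\star}^2\,.
\end{align*}
The first term on the right is non-negative, so $F(\xx)-F^\star\ge\frac\mu2\norm{\xx-\xx^\star}^2$.

For $i=1,\dots,n:=\lceil\log_2(\mu R^2/\epsilon)\rceil$, run the method from the previous output with $R_i^2:=2^{1-i}R^2$ and target accuracy $\mu R_i^2/4$. By the growth bound, the output of run $i$ has mean squared distance at most $R_{i+1}^2$ from $\xx^\star$, as the next run requires. Run $i$ takes time $\cO(c_0+c_1/\sqrt\mu+\sigma^2/(\mu^2R_i^2))$. Finally, $\mu R_n^2/4\le\epsilon$ and $\sum_iR_i^{-2}\le2\mu/\epsilon$.
\end{proof}

\section{Accelerated SGD with Delayed Updates}\label{sec:delay}
For fixed delays we use $\pi_k(t)=t-\tau_k$ and perform update $t$ at time $t+\tmax-1$. The query $\yy_t^k$ is sent $\tau_k$ steps earlier, which is a non-negative time, and its answer arrives when it is needed. Hence $N=T-\tmax+1$ updates are complete at time $T\ge\tmax$. The same timing applies to~\eqref{eq:dsgd}.

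\begin{theorem}\label{thm:delay}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold with $M=0$.
\begin{itemize}
\item In setting (Q) or (C) with $\mu>0$, \eqref{eq:dc} with restarts reaches accuracy $\epsilon\le\mu R^2/2$ in time
\begin{align}
 \cO\Biggl(\Bigl(\tmax+\sqrt{\frac{\Lambda_2}\mu}\Bigr)\log\frac{\mu R^2}\epsilon+\frac{\sigma^2}{\mu\epsilon}\Biggr)\,. \label{eq:strong}
\end{align}
\item In setting (Q) or (C) with $\mu=0$, \eqref{eq:dc} with $a_t=t$, $\beta^k=2L_k\tau_k$ and $\beta^0=\sigma N^{3/2}/R$ satisfies
\begin{align}
 \E F(\xout)-F^\star\le\frac{2\Lambda_2R^2}{N^2}+\frac{2\sigma R}{\sqrt N}\,. \label{eq:rate}
\end{align}
It therefore reaches accuracy $\epsilon$ in time
\begin{align}
 \cO\Biggl(\tmax+\sqrt{\frac{\Lambda_2R^2}\epsilon}+\frac{\sigma^2R^2}{\epsilon^2}\Biggr)\,. \label{eq:general}
\end{align}
\item For arbitrary non-convex $f_k$, $\psi=0$ and $\E f(\xx_0)-\inf f\le\Delta$ with $\Delta>0$, there is a stepsize $\gamma\le\frac1{2\Lambda_1}$ for which~\eqref{eq:dsgd} satisfies
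\begin{align*}
 \frac1N\sum_{t=0}^{N-1}\E\norm{\nabla f(\xx_t)}^2\le\frac{4\Lambda_1\Delta}N+4\sigma\sqrt{\frac{L\Delta}N}\,.
\end{align*}
\end{itemize}
For $M>0$ (so that $K=1$ and $\psi=0$), the complexities~\eqref{eq:strong} and~\eqref{eq:general} hold with $\tau$ replaced by $\tau+M$, after adjusting the coefficients and averaging $\lceil8M\rceil$ answers per query.
\end{theorem}

\begin{remark}
For $M=0$, a run of~\eqref{eq:dc} makes one update per time step once the slowest worker has first answered, and it discards no answer. It stores the last $\tmax$ points $\zz_t$, and $\tau_k$ points $\xx_t^k$ for worker $k$.
\end{remark}

In the setting of \citet{SK19}, and for $\epsilon\le LR^2$, the two complexities read
\begin{align*}
 \cO\Biggl((\tau+M)\sqrt{\frac L\mu}\log\frac{\mu R^2}\epsilon+\frac{\sigma^2}{\mu\epsilon}\Biggr)\qquad\text{and}\qquad
 \cO\Biggl((\tau+M)\sqrt{\frac{LR^2}\epsilon}+\frac{\sigma^2R^2}{\epsilon^2}\Biggr)\,.
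\end{align*}
Their theorem has $L/\mu$ and $LR^2/\epsilon$ in place of the square roots. For $\mu=M=0$, the stochastic term now dominates after order $\tau+\tau^{4/3}(LR/\sigma)^{2/3}$ steps, instead of $\tau^2(LR/\sigma)^2$. The third claim agrees with their non-convex rate when $K=1$, and is a gain only when the delays differ.

\subsection{Comparison with Mini-Batch SGD}
In setting (C), one can hold each query point for $2\tmax$ steps and pass the averaged answers to the method of \citet{Lan12}. This takes time $\cO(\tmax\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2)$ for $\epsilon\le LR^2$. Since $\Lambda_2\le L\tmax^2$, the bound~\eqref{eq:general} is never worse, and it can be polynomially better. Take, for instance,
\begin{align}
 L_k=L/K\,,\qquad\tau_k=\bigl\lceil\sqrt{K/k}\,\bigr\rceil\,, \label{eq:example}
\end{align}
so that there are stragglers on every scale up to $\sqrt K$. Then $L\tmax^2\ge LK$, whereas $\Lambda_2=\Theta(L\log K)$.

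\subsection{Proof of Theorem~\ref{thm:delay}}
\paragraph{Quasi-convex and convex functions, $M=0$.}
By Lemma~\ref{lem:weights} we can apply Lemma~\ref{lem:const} with $V=N^{3/2}$. Its right side is $\Lambda_2R^2+\sigma RN^{3/2}$, and $W\ge N^2/2$. This proves~\eqref{eq:rate} and~\eqref{eq:general}. Lemma~\ref{lem:restart} then gives~\eqref{eq:strong}.

\paragraph{Multiplicative noise.}
Let $K=1$, $\psi=0$, and first $M\le1/8$. Take $a_t=t$, $\beta^1=4L\tau$ and $\beta^0=\beta^1+\sigma N^{3/2}/R$. Put $P_t:=\beta^0D_t^0+\beta^1D_t^1$. The optimality condition for $\zz_t$ is
\begin{align*}
 t\,\bg_t=-\beta^0(\zz_t-\zz_{t-1})-\beta^1(\zz_t-\zz_{t-\tau})\,.
\end{align*}
By unbiasedness and the Cauchy--Schwarz inequality,
\begin{align*}
 t^2\E\norm{\nabla f(\yy_t)}^2\le t^2\E\norm{\bg_t}^2\le(\beta^0+\beta^1)\E P_t\le2\beta^0\E P_t\,.
\end{align*}
We insert~\eqref{eq:noise} with $c=\beta^0/2$ into~\eqref{eq:main} and use $\lambda_t^1\le\beta^1/2$:
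\begin{align*}
 W\bigl(\E F(\xout)-F^\star\bigr)&\le\frac{(\beta^0+\tau\beta^1)R^2}2+\sum_{t=1}^N\Bigl(\frac{t^2\sigma^2}{\beta^0}+\Bigl(2M-\frac14\Bigr)\E P_t\Bigr)\\
 &\le4L\tau^2R^2+\frac32\sigma RN^{3/2}\,.
\end{align*}
Thus~\eqref{eq:general} holds for $M\le1/8$.

For general $M>0$, repeat each query in $b=\lceil8M\rceil$ consecutive time steps and average the answers. In time units of length $b$, this is an instance with noise parameters $M/b\le1/8$ and $\sigma^2/b$, and with delay $\tau'=\lceil(\tau+b-1)/b\rceil$. We multiply its complexity by $b$ and use $b\tau'\le\tau+16M$. This gives~\eqref{eq:general} with $\tau+M$ in place of $\tau$, and Lemma~\ref{lem:restart} gives the corresponding version of~\eqref{eq:strong}.

\paragraph{Non-convex functions.}
Let $\hh_t:=\sum_k\nabla f_k(\xx_{t-\tau_k})$ and $H:=\sum_{t=1}^N\E\norm{\hh_t}^2$. Smoothness gives
\begin{align*}
 \E f(\xx_t)\le\E f(\xx_{t-1})-\gamma\E\lin{\nabla f(\xx_{t-1}),\hh_t}+\frac{L\gamma^2}2\bigl(\E\norm{\hh_t}^2+\sigma^2\bigr)\,.
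\end{align*}
Writing the inner product in terms of squares and summing, we obtain
\begin{align}
 \sum_{t=1}^N\E\norm{\nabla f(\xx_{t-1})}^2\le\frac{2\Delta}\gamma-(1-\gamma L)H+\gamma L\sigma^2N+\sum_{t=1}^N\E\norm{\nabla f(\xx_{t-1})-\hh_t}^2\,. \label{eq:nc}
\end{align}
By Cauchy--Schwarz, $\norm{\nabla f(\xx_{t-1})-\hh_t}^2\le\Lambda_1\sum_k\frac{L_k}{\tau_k}\norm{\xx_{t-1}-\xx_{t-\tau_k}}^2$. As in \citet{SK19}, we split each displacement into a gradient part and a martingale part. This yields
\begin{align*}
 \sum_{t=1}^N\E\norm{\xx_{t-1}-\xx_{t-\tau_k}}^2\le2\gamma^2\tau_k^2H+2\gamma^2\tau_k\sigma^2N\,.
\end{align*}
For $\gamma\le1/(2\Lambda_1)$, the last sum in~\eqref{eq:nc} is therefore at most $H/2+\gamma L\sigma^2N$. Since $\gamma L\le1/2$, the right side of~\eqref{eq:nc} is at most $2\Delta/\gamma+2\gamma L\sigma^2N$. The choice $\gamma=\min\{1/(2\Lambda_1),\sqrt{\Delta/(L\sigma^2N)}\}$ finishes the proof. \qed

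\section{Optimality of the Rates}\label{sec:lower}
For $\mu>0$, let $\vartheta$ be the positive root of
\begin{align}
 \sum_{k=1}^KL_k\sinh^2\Bigl(\frac{\vartheta\tau_k}2\Bigr)=2\mu\,. \label{eq:root}
\end{align}
Since $\sinh u\ge u$ for $u\ge0$, we have $\vartheta\le\sqrt{8\mu/\Lambda_2}$.

\begin{theorem}\label{thm:lower}
Fix $(L_k,\tau_k,\sigma_k)_{k\in[K]}$, $R>0$, $0<\mu\le L/2$ and $T\ge1$. Let $d$ be sufficiently large, and let $\psi$ be the indicator of the ball of radius $R$ around $\xx_0=\mathbf 0$. For every randomized method there are $L_k$-smooth, $(\mu L_k/L)$-strongly convex functions $f_k$, and oracles satisfying Assumption~\ref{ass:noise} with $M=0$, such that the output at time $T$ satisfies
\begin{align*}
 \E F(\xout)-F^\star\ge\frac18\max\Bigl\{\mu R^2e^{-2\vartheta T},\ \min\Bigl\{\mu R^2,\frac{\sigma^2}{4\mu T}\Bigr\},\ \mu R^2\,\mathbf 1_{\{T<\tmax\}}\Bigr\}\,.
\end{align*}
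\end{theorem}

Accuracy $\epsilon\le\mu R^2/16$ thus requires time
\begin{align*}
 \Omega\Biggl(\tmax+\sqrt{\frac{\Lambda_2}\mu}\log\frac{\mu R^2}\epsilon+\frac{\sigma^2}{\mu\epsilon}\Biggr)\,.
\end{align*}
Taking $\mu=16\epsilon/R^2$ shows that~\eqref{eq:general} is optimal for all $L_k,\tau_k,\sigma_k$ and all $\epsilon\le LR^2/32$. This proves~\eqref{eq:new}.

The lower bound does not follow by handing a hard instance for a common delay to the workers with $\tau_k\ge s$. That argument gives $\max_ss^2\sum_{k:\tau_k\ge s}L_k$ in place of $\Lambda_2$, which is only $\cO(L)$ in example~\eqref{eq:example}. The costs of the different scales add up.

The bound~\eqref{eq:strong} is optimal in the above range whenever $\mu\tmax^2\le\Lambda_2$, and so in particular for $K=1$. Otherwise, waiting $\tmax$ steps at every restart can be wasteful. Exponential weights avoid this, and they show that the optimal linear rate has exponent $\Theta(\vartheta)$ for every delay profile.

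\begin{theorem}\label{thm:linear}
Let each $f_k$ be $L_k$-smooth and $\mu_k$-strongly convex, with $\mu_k\ge0$ and $\mu=\sum_k\mu_k>0$, and let the gradients be exact. For suitable parameters, \eqref{eq:dc} satisfies
\begin{align*}
 \E F(\xout)-F^\star\le\frac{LR^2}{e^{\vartheta N/3}-1}\,,\qquad N=T-\tmax+1\,.
\end{align*}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\mu_k:=\mu L_k/L\le L_k/2$. It suffices to give one construction for each term of the maximum. For the first term the gradients are exact, and worker $k$ links coordinates at distance $\tau_k$. Information then advances by at most one coordinate per time step, whichever worker carries it.

\paragraph{A chain with long links.}
Let $u_i^\star:=\rho e^{-\vartheta i}$ for $i\in\mathbb Z$, where $\rho>0$ is chosen so that $\uu^\star=(u_i^\star)_{i\ge1}$ has norm $R$. For $\uu=(u_i)_{i\ge1}\in\ell_2$, define
\begin{align*}
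 Q(\uu):=\frac\mu2\norm{\uu}^2+\sum_{k=1}^K\frac{L_k}{16}\sum_{i\ge1}(u_i-u_{i-\tau_k})^2\,,\qquad\text{with the constants } u_i:=u_i^\star\text{ for }i\le0\,.
\end{align*}
By~\eqref{eq:root}, for every $i\ge1$,
\begin{align*}
 \partial_iQ(\uu^\star)=u_i^\star\Bigl(\mu+\sum_{k=1}^K\frac{L_k}8\bigl(2-e^{\vartheta\tau_k}-e^{-\vartheta\tau_k}\bigr)\Bigr)=0\,.
\end{align*}
Write $\uu_{\le n}$ for $\uu$ with the coordinates beyond $n$ set to zero, and let $G:=\mu R^2e^{-2\vartheta T}$. Strong convexity gives
\begin{align}
 Q(\uu_{\le T})-Q(\uu^\star)\ge\frac\mu2\sum_{i>T}(u_i^\star)^2=\frac G2\,,\qquad\forall\uu\in\ell_2\,. \label{eq:gap}
\end{align}

\paragraph{The instance.}
Fix $n>T$ with $Q(\uu^\star_{\le n})\le Q(\uu^\star)+G/8$, and embed $\R^n$ in $\ell_2$ by appending zeros. For $\eta>0$ and $\uu\in\R^n$ let
\begin{align*}
 q_k(\uu):=\frac{L_k}{16}\sum_{i\ge1}\bigl(|u_i-u_{i-\tau_k}|-\eta\bigr)_+^2\,,\qquad Q_\eta(\uu):=\frac\mu2\norm\uu^2+\sum_{k=1}^Kq_k(\uu)\le Q(\uu)\,.
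\end{align*}
The function $a\mapsto(|a|-\eta)_+^2$ is convex and $2$-smooth, and the difference operator has norm at most $2$. Hence $q_k$ is convex and $L_k/2$-smooth. As $\eta\to0$, $Q_\eta$ converges to $Q$ uniformly on the ball of radius $R$ in $\R^n$, on which $Q$ is uniformly continuous. We can thus fix $\eta$ such that
\begin{align}
 Q_\eta(\uu)\ge Q(\uu_{\le T})-G/8\qquad\text{if }\norm\uu\le R\text{ and }|u_i|\le\eta/2\text{ for all }i>T\,. \label{eq:eta}
\end{align}
Let $\mathbf V\in\R^{d\times n}$ have uniformly random orthonormal columns $\vv_1,\dots,\vv_n$, and set
\begin{align*}
 f_k(\xx):=q_k(\mathbf V^\top\xx)+\frac{\mu_k}2\norm\xx^2\,.
\end{align*}
These functions have the required smoothness and strong convexity. Call $\xx$ \emph{$t$-blind} if $|\lin{\vv_i,\xx}|\le\eta/2$ for all $t<i\le n$. We have $f(\xx)\ge Q_\eta(\mathbf V^\top\xx)$ and $F^\star\le f(\mathbf V\uu^\star_{\le n})\le Q(\uu^\star)+G/8$. By~\eqref{eq:gap} and~\eqref{eq:eta}, every feasible $T$-blind point has error at least $G/4$.

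\paragraph{The output is blind.}
At a $t$-blind point, the terms of $q_k$ with $i>t+\tau_k$ have zero gradient. Consider a fictitious run in which these terms are deleted when worker $k$ answers a query sent at time $t$. Given the query, this answer depends only on the $\vv_i$ with $i\le t+\tau_k$, and it arrives at time $t+\tau_k$. By induction, every query or output $\xx$ at a time $t\le T$ is then a function of $\vv_1,\dots,\vv_t$ and the randomness of the method.

Given these, each $\vv_i$ with $i>t$ is uniform on the unit sphere of a subspace of dimension $d-t$. Queries are feasible, and we may assume that the output is feasible too. Hence $\E\lin{\vv_i,\xx}^2\le R^2/(d-n)$. By Chebyshev's inequality and a union bound, with probability at least
\begin{align*}
 1-\frac{4(KT+1)nR^2}{\eta^2(d-n)}
\end{align*}
all queries at each time $t<T$ are $t$-blind and the output is $T$-blind. For large $d$ this probability is at least $1/2$. On this event the true and the fictitious run coincide, by induction on time. The error averaged over $\mathbf V$ is thus at least $G/8$, and the same holds for some fixed $\mathbf V$.

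\paragraph{The remaining terms.}
Take $f_k^\pm(\xx)=\frac{\mu_k}2\norm\xx^2\mp w_k\mu rx_1$, where $x_1$ is the first coordinate, $\sum_kw_k=1$ and $0<r\le R$. The minimizer has first coordinate $\pm r$. An output whose first coordinate does not have this sign has error at least $\mu r^2/2$.

If $\sigma>0$, let $w_k=\sigma_k^2/\sigma^2$ and $r=\min\{R,\sigma/(2\mu\sqrt T)\}$, and let worker $k$ add Gaussian noise of variance $\sigma_k^2$ to the first coordinate. Each worker gives at most $T$ answers. The Kullback--Leibler divergence between the two transcripts is therefore at most $2T\mu^2r^2/\sigma^2\le1/2$. By Pinsker's inequality, the sign is missed with probability at least $1/4$ in one of the two instances. The error there is at least $\mu r^2/8$.

If $T<\tmax$, take $r=R$, exact gradients, and $w_k=1$ for a slowest worker and $w_k=0$ for the others. The two transcripts coincide, so the error is at least $\mu R^2/4$ in one instance. \qed

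\subsection{Proof of Theorem~\ref{thm:linear}}
Move the terms $\frac{\mu_k}2\norm\xx^2$ from $f_k$ to $\psi$. We are then in setting (C), and Lemma~\ref{lem:main} is available with $\nu=\mu$. Take $\pi_k(t)=t-\tau_k$, $a_t=e^{\vartheta t/3}$, $\beta_t^0=0$ and $\beta_t^k=\lambda_t^k$. With $\omega_k:=e^{-\vartheta\tau_k/3}$ and $n:=\lceil t/\tau_k\rceil$, we have $\lambda_t^k=L_ka_t(1-\omega_k)/(1-\omega_k^n)$. Therefore
\begin{align*}
 \lambda_{t+\tau_k}^k-\lambda_t^k=L_ka_t(1-\omega_k)\Bigl(\frac1{\omega_k}-1+\frac{\omega_k^n}{1-\omega_k^{n+1}}-\frac{\omega_k^n}{1-\omega_k^n}\Bigr)\le L_ka_t\frac{(1-\omega_k)^2}{\omega_k}\,.
\end{align*}
Since $\sinh(u/3)\le\sinh(u)/3$ for $u\ge0$, equation~\eqref{eq:root} gives
\begin{align*}
 \sum_{k=1}^KL_k\frac{(1-\omega_k)^2}{\omega_k}=4\sum_{k=1}^KL_k\sinh^2\Bigl(\frac{\vartheta\tau_k}6\Bigr)\le\frac89\mu\,.
\end{align*}
Hence~\eqref{eq:balance} holds, and the error is at most $BR^2/(2W)$. For $t\le\tau_k$ we have $\lambda_t^k=L_ka_t$, so
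\begin{align*}
 \frac BW\le\frac{\sum_kL_k(1/\omega_k-1)}{e^{\vartheta N/3}-1}\,.
\end{align*}
The numerator is at most $\mu+L\le2L$, because $1/\omega_k-1=(1-\omega_k)^2/\omega_k+(1-\omega_k)$. \qed

\section{Asynchronous Machines and Slow Workers}\label{sec:other}
We now apply the framework to two other forms of delay, both with $M=0$.

In the first, $K=1$ and $\tau$ machines sample the same function. Each machine has one query pending. When its answer arrives, an update is made and the machine receives its next query. The order of the arrivals is arbitrary and unknown to the method, but fixed in advance. Individual gradients can be arbitrarily stale. A fixed delay $\tau$ corresponds to the cyclic order.

\begin{theorem}\label{thm:async}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold with $M=0$, in setting (Q). Give the $n$-th query of each machine the weight $\min\{n,N/\tau\}$, and take $\beta^1=2L$ and $\beta^0=\sigma N^{3/2}/(\tau R)$. For every arrival order, \eqref{eq:dc} satisfies after $N$ updates
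\begin{align*}
 \E F(\xout)-F^\star\le\frac{2L\tau^2R^2}{N^2}+\frac{2\sigma R}{\sqrt N}\,.
\end{align*}
\end{theorem}

For convex functions, a rate of this order follows from \citet{AGK24}. Theorem~\ref{thm:async} also covers constrained quasi-convex problems, and the method never measures a delay or discards a stale gradient.

In the second form, the workers hold different functions and are \emph{slow}: worker $k$ needs $\tau_k$ time steps per gradient and can process only one query at a time. This is the computation model of \citet{TR23}, with integer times.

\begin{theorem}\label{thm:slow}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold with $M=0$, in setting (C). A variant of~\eqref{eq:dc} for slow workers uses $\lceil N/\tau_k\rceil$ gradients of $f_k$, finishes at time $N+2\tmax$, and satisfies
\begin{align*}
 \E F(\xout)-F^\star\le\frac{8\Lambda_2R^2}{N^2}+\frac{3R}{\sqrt N}\sum_{k=1}^K\sigma_k\sqrt{\tau_k}\,.
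\end{align*}
\end{theorem}

\begin{remark}[time complexity]\label{rem:time}
Round each $\tau_k$ up to a power of two, and treat workers with the same value as one. Their smoothness constants and variances add. At most $J\le2+\log_2\tmax$ groups remain. By Cauchy--Schwarz, accuracy $\epsilon$ is then reached in time
\begin{align*}
 \cO\Biggl(\tmax+\sqrt{\frac{\Lambda_2R^2}\epsilon}+\frac{JR^2}{\epsilon^2}\sum_{k=1}^K\tau_k\sigma_k^2\Biggr)\,.
\end{align*}
Slow workers are a restriction of the model of Section~\ref{sec:setting}, so the first two terms are optimal by Theorem~\ref{thm:lower}. Mini-batching avoids the factor $J$, but has $L\tmax^2$ in place of $\Lambda_2$.
\end{remark}

\begin{remark}[gradient sliding]
Given exact gradients and integer budgets $N_k\ge1$, take $N=\max_kN_k$ and $\tau_k=\lceil N/N_k\rceil\le2N/N_k$. The method evaluates $\nabla f_k$ at most $N_k$ times, and its error is at most $32R^2\sum_kL_k/N_k^2$.
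\end{remark}

\subsection{Proof of Theorem~\ref{thm:async}}
Let $\pi(t)$ be the previous update of the machine that causes update $t$, with $\pi(t)=1-i$ for the first update of machine $i\in[\tau]$. This is a schedule with delay $\tau$, and its chains are the machines. A query depends only on the state of its own machine, so it can be formed without knowing when the answer will arrive.

Let $c:=N/\tau$, $a(u):=\min\{u_+,c\}$ and $\phi(u):=\int_0^ua(v)\,dv$. If $t$ is the $n$-th update of its machine, then $A_t=\sum_{j=1}^na(j)\ge\phi(n)\ge a(n)^2/2$. Hence $\lambda_t\le2L$. Each term of $1/\theta_t=\sum_{j\ge0}a(n-j)/a(n)$ is non-decreasing in $n$, so~\eqref{eq:mono} holds. If machine $i$ causes $n_i$ updates, the convexity of $\phi$ gives
\begin{align*}
 W\ge\sum_{i=1}^\tau\phi(n_i)\ge\tau\phi(c)=\frac{N^2}{2\tau}\,.
\end{align*}
Finally, $\sum_ta_t^2\le Nc^2$. Lemma~\ref{lem:const} with $V=N^{3/2}/\tau$ proves the claim. \qed

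\subsection{Proof of Theorem~\ref{thm:slow}}
We use~\eqref{eq:dc} with $a_t=t$ and the schedules $\pi_k(t)=t-2\tau_k$, and we merge consecutive queries. Fix $k$ and drop the superscript. Put $a_t:=0$ and $\yy_t:=\xx_0$ for $t\le0$. Partition the integers up to $N$ into blocks of length $\tau_k$, the last of which ends at $N$. For a block $I$ define
\begin{align*}
 A_I:=\sum_{t\in I}A_t\,,\qquad\yy_I:=\frac1{A_I}\sum_{t\in I}A_t\yy_t\,,\qquad\xx_I:=\frac1{A_I}\sum_{t\in I}A_t\xx_t\,,
\end{align*}
with $\xx_I=\yy_I=\xx_0$ if $A_I=0$. For each of the $\lceil N/\tau_k\rceil$ blocks that meet $[N]$, the worker is queried once, at $\yy_I$. The answer is used in all updates $t\in I\cap[N]$.

Update $t$ takes place at time $t+2\tmax$. If a block starts at index $t_1\ge2-\tau_k$, its query depends only on updates before $t_1-\tau_k$. We send it at time $t_1-\tau_k+2\tmax\ge0$. The answers thus arrive in time, and the worker never holds two queries.

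We next show that~\eqref{eq:worker} holds with the merged queries in the gradients. Let $I':=I-2\tau_k$, which is again a block, and let $\ell\le f_k$ be the linearization of $f_k$ at $\yy_I$. Summing~\eqref{eq:avg} over $I$ gives
\begin{align*}
 A_I\xx_I=A_{I'}\xx_{I'}+\sum_{t\in I}a_t\zz_t\,,\qquad A_I(\xx_I-\yy_I)=\sum_{t\in I}a_t(\zz_t-\zz_{t-2\tau_k})\,.
\end{align*}
By smoothness, the affinity of $\ell$, and Cauchy--Schwarz,
\begin{align*}
 A_If_k(\xx_I)&\le A_I\ell(\xx_I)+\frac{L_k}{2A_I}\Bigl\lVert\sum_{t\in I}a_t(\zz_t-\zz_{t-2\tau_k})\Bigr\rVert^2\\
 &\le A_{I'}f_k(\xx_{I'})+\sum_{t\in I\cap[N]}\Bigl(a_t\ell(\zz_t)+\frac{\lambda_t}2D_t\Bigr)\,.
\end{align*}
Here $\ell(\zz_t)\le f_k(\xx^\star)+\lin{\nabla f_k(\yy_I),\zz_t-\xx^\star}$. The sum over the blocks telescopes and leaves the last two, whose weighted average is $\xout$ by~\eqref{eq:avg}. Jensen's inequality now gives~\eqref{eq:worker}. Lemma~\ref{lem:psi} and~\eqref{eq:prox} are unchanged, so~\eqref{eq:main} holds as well, with $\bxi_t^k$ the noise of the answer used in update $t$.

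Take $\beta^0=0$ and $\beta^k=4L_k\tau_k+b_k$, where $b_k:=\sigma_kN^{3/2}/(R\sqrt{2\tau_k})$. Lemma~\ref{lem:weights} for the delay $2\tau_k$ gives $\beta^k-\lambda_t^k\ge b_k$. The point $\zz_{t-2\tau_k}$ is known before the query for update $t$ is sent. For $\sigma_k>0$ we therefore have
\begin{align*}
 -t\E\lin{\bxi_t^k,\zz_t-\xx^\star}=-t\E\lin{\bxi_t^k,\zz_t-\zz_{t-2\tau_k}}\le\frac{t^2\sigma_k^2}{2b_k}+\frac{b_k}2\E D_t^k\,,
\end{align*}
and for $\sigma_k=0$ the left side vanishes. Since $B\le\sum_k2\tau_k\beta^k$, inequality~\eqref{eq:main} becomes
\begin{align*}
 W\bigl(\E F(\xout)-F^\star\bigr)\le4\Lambda_2R^2+RN^{3/2}\sum_{k=1}^K\sigma_k\sqrt{2\tau_k}\,.
\end{align*}
Dividing by $W\ge N^2/2$ completes the proof. \qed

\section{Conclusion}
With one proximal center per delay, an accelerated method can keep updating while its gradients are in transit. For convex components, the optimal complexity depends on the delays only through $\sum_kL_k\tau_k^2$ and a single wait for the slowest worker. For a common delay, the same rate holds on quasi-convex functions and under constraints.

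Several questions remain. With unequal delays we use convexity to combine the chains of different workers, and we do not know whether quasi-convexity suffices. We have not shown that $\Lambda_1$ is optimal for non-convex functions, nor decided whether the factor $J$ in Remark~\ref{rem:time} is needed. Finally, the methods use the problem parameters, and it would be useful to adapt to them.

\end{document}
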